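# Adaptation versus Reproducibility for Posteriors in the Gaussian Sequence Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlap criterion of Huggins and Miller asks that level $1-\alpha$ credible intervals from two independent data sets intersect with probability at least $(1-\alpha)^2$. Since it does not involve bias, it might be compatible with adaptation to unknown smoothness, which honest coverage is not. We study this question in the Gaussian sequence model. The true data are Gaussian, with an arbitrary mean and any covariance no larger than the assumed one. We prove that three properties cannot hold together: the overlap criterion, adaptive posterior contraction over all Sobolev classes, and a prior that does not depend on the sample size. For every fixed, fully adaptive prior and every credibility level, the worst-case probability that two replicates give disjoint intervals has limit superior at least $1/2$. Adapting to just two smoothness levels, $\beta_0$ and $\beta>3\beta_0+3/2$, already violates the criterion. For general priors these results use rank-one noise, while for priors with independent coordinates they hold with correctly specified noise. Conversely, a class of hierarchical Gaussian priors has overlap probability at least $1-\alpha$ for every functional, level and sample size. The class contains fixed priors that adapt over $[\beta_0,2\beta_0+1]$, and a sample-size-dependent prior that adapts to every smoothness level.

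**Keywords:** Adaptation; Bayesian nonparametrics; Model misspecification; Overlap probability; Stochastic localization.

## 1 Introduction

A posterior can be confident in one conclusion on one data set and in the opposite conclusion on a replicate. Huggins and Miller (2024) turned this observation into a criterion that needs no true or pseudo-true parameter: credible sets from independent replicates should intersect as often as valid confidence sets must. They showed that standard posteriors can fail it under misspecification, and proposed bagging as a remedy. In their overlap calculations for misspecified models, the prior is flat or asymptotically negligible.

In high dimensions the prior is rarely negligible. It is usually designed to adapt, meaning that the posterior contracts at the minimax rate for whatever smoothness the signal has. Adaptation has a well-known cost. Confidence sets cannot be both honest and of fully adaptive size (Li, 1989; Robins and van der Vaart, 2006), so adaptive credible sets miss some signals (Szabó, van der Vaart and van Zanten, 2015). That obstruction comes from bias. It says nothing about overlap, because two replicates can agree while sharing a bias. Can an adaptive posterior at least agree with itself?

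We show that in the Gaussian sequence model the answer depends on whether the prior may change with the sample size. Consider three properties.

1. *Fixed prior.* One prior is used at all sample sizes, so that inference proceeds by ordinary Bayesian updating.
2. *Full adaptation.* The posterior contracts at the minimax rate, up to subpolynomial factors, on every Sobolev class.
3. *Reproducibility.* The overlap criterion holds for linear functionals whenever the data are Gaussian and the model does not understate the noise.

Any two of these can be achieved, but not all three. The first two are known to be compatible (Arbel, Gayraud and Rousseau, 2013; Gao and Zhou, 2016). We construct priors for the other two pairs, and we prove the impossibility for every prior on $\ell^2$.

The constructions rest on a finite-sample overlap theorem for Gaussian scale mixtures. This theorem also covers standard mixtures of $g$-priors in fixed-design regression with a given noise variance, in any dimension.

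Section 2 defines the setting. Section 3 gives the positive results, and Section 4 gives the impossibility theorem. Section 5 discusses related work and limitations. All proofs are in the Appendix.

## 2 Motivation

The assumed model is
$$y_k=\theta_k+n^{-1/2}Z_k,\qquad k=1,2,\dots,$$
where $\theta\in\ell^2$, the $Z_k$ are i.i.d. $\mathcal N(0,1)$, and the sample size $n\ge1$ is real. A prior $\pi$ on $\ell^2$ gives the posterior
$$\Pi_n(d\theta\mid y)\propto\exp\{n\langle\theta,y\rangle-n\|\theta\|^2/2\}\,\pi(d\theta).$$
For a real functional $\varphi$, let $Q_y(p)=\inf\{s:\Pi_n(\varphi\le s\mid y)\ge p\}$. Its central credible interval is
$$A_y=[Q_y(\alpha/2),\,Q_y(1-\alpha/2)].$$

### 2.1 Overlap criterion when the noise is not understated

For independent replicates $y,\tilde y$, the overlap criterion is
$$\mathbb P(A_y\cap A_{\tilde y}\ne\varnothing)\ge(1-\alpha)^2. \tag{1}$$
Huggins and Miller's analysis of fixed-design regression shows that a flat prior satisfies (1) for every true mean, provided the true covariance is no larger than the assumed one. We use that class of distributions, so that failures are attributable to the prior. Let $\mathcal P_n$ consist of the laws of
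$$y=\mu+n^{-1/2}HZ,\qquad \mu\in\ell^2,\quad \|H\|_{\rm op}\le1 .$$
The case $H=I$ is the correctly specified one. A smaller $H$ describes experiments in which part of what the model calls noise is absent, or is a systematic effect shared by the replicates.

**Definition 2.1.** The *contradiction probability* $\delta_n(\alpha)$ is the supremum of $\mathbb P(A_y\cap A_{\tilde y}=\varnothing)$ over functionals $\varphi=\langle u,\cdot\rangle$ with $u\in\ell^2$, and over laws in $\mathcal P_n$ under which the posterior is almost surely defined. We write $\delta_n^\circ(\alpha)$ for the supremum restricted to $H=I$.

### 2.2 Adaptation

Let $\Theta_\beta=\{\theta:\sum_kk^{2\beta}\theta_k^2\le1\}$. The minimax rate over this Sobolev ball is $n^{-\beta/(2\beta+1)}$.

**Definition 2.2.** The posterior *adapts to* $\beta$ if, for every $\eta>0$,
$$\sup_{\theta_0\in\Theta_\beta}\mathbb E_{\theta_0}\Pi_n\big(\|\theta-\theta_0\|>n^{-\beta/(2\beta+1)+\eta}\,\big|\,y\big)\longrightarrow0. \tag{2}$$
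The expectation is under the correctly specified model.

The slack $\eta$ allows logarithmic losses, which makes the impossibility theorem stronger. Our constructions attain the exact rate.

### 2.3 A posterior that contradicts itself

Give one coordinate the prior $\frac12\delta_0+\frac12\mathcal N(0,1)$, and let its true value be $\sqrt{(\log n)/n}$. The posterior log odds against zero are $\sqrt{\log n}\,Z+O_P(1)$. At any fixed level, with probability tending to $1/2$, one replicate reports the interval $\{0\}$ and the other reports an interval that excludes zero.

It is tempting to blame the atom, and to look for a cure in continuous shrinkage or in dependence between coordinates. Section 4 shows that no fixed, fully adaptive prior provides one.

## 3 Reproducibility of hierarchical Gaussian priors

### 3.1 Overlap probability for Gaussian scale mixtures

Partition the coordinates into finitely or countably many finite blocks $I_j$. Independently across blocks, draw a variance $\tau_j^2$ and set
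$$\theta_{I_j}\mid\tau_j^2\sim\mathcal N(0,\tau_j^2I). \tag{3}$$
The posterior is computed block by block, so it is defined for every sequence $y$.

**Theorem 3.1.** *Suppose that $\log(1+n\tau_j^2)$ has a log-concave prior density for each $j$. Then for every law in $\mathcal P_n$, every measurable real functional $\varphi$ and every $\alpha\in(0,1)$,*
$$\mathbb P(A_y\cap A_{\tilde y}\neq\varnothing)\ \ge\ 1-\alpha .$$

Thus (1) holds with no error term and no condition on the dimension. The posterior need not be approximately normal, and the functional may be nonlinear or discontinuous. Exponential priors on $\tau_j^2$ satisfy the hypothesis at every $n$.

The proof shows that each one-dimensional posterior marginal is at least as log-concave as a normal law with variance $2/n$. The factor 2 is the largest that the overlap criterion tolerates; see Lemma 4.2(ii).

### 3.2 Linear regression model

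Consider the model $Y\sim\mathcal N(Xb,\sigma^2I)$ with $N$ observations, a fixed full-rank design and a given $\sigma^2$. Use the prior $b\mid g\sim\mathcal N(0,g\sigma^2(X^\top X)^{-1})$. In the coordinates
$$\theta=(X^\top X)^{1/2}b/\sigma,\qquad y=(X^\top X)^{-1/2}X^\top Y/\sigma,$$
this is (3) with one block, $n=1$ and $\tau^2=g$. Theorem 3.1 therefore applies whenever $Y$ is Gaussian with covariance at most $\sigma^2I$, however nonlinear its mean.

The hypothesis holds for the hyper-$g$ priors of Liang et al. (2008), under which $\log(1+g)$ is exponential. It also holds for the Zellner–Siow prior, with density proportional to $g^{-3/2}e^{-N/(2g)}$, when $N\ge3$. In that case the log density of $\log(1+g)$ has second derivative $\lambda(1+\lambda)\{3-N(1+2\lambda)\}/2\le0$, where $\lambda=1/g$.

### 3.3 Contraction rates

Now take dyadic blocks $I_j=\{2^j,\dots,2^{j+1}-1\}$ of size $d_j=2^j$, for $j\ge0$. Let $\tau_j^2$ be exponential with rate $\lambda_j$.

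**Theorem 3.2.** *The bound*
$$\sup_{\theta_0\in\Theta_\beta}\mathbb E_{\theta_0}\int\|\theta-\theta_0\|^2\,\Pi_n(d\theta\mid y)\le C\,n^{-2\beta/(2\beta+1)}$$
*holds, with $C$ independent of $n$, in each of the following cases:*

*(a) $\lambda_j=d_j\max(n,d_j)$ and $\beta>0$ is arbitrary;*

*(b) $\lambda_j=d_j^{2\beta_0+2}$ for some $\beta_0>0$, and $\beta_0\le\beta\le2\beta_0+1$.*

Both priors are reproducible by Theorem 3.1. The first is fully adaptive but depends on $n$. The second is fixed, and its range of adaptation is wider than the range $[\beta_0,2\beta_0]$ available to confidence balls that are honest over $\Theta_{\beta_0}$.

## 4 Limits on adaptation with a fixed prior

Our main result shows that a bounded range in Theorem 3.2(b) is unavoidable.

**Theorem 4.1.** *Let $\pi$ be any prior on $\ell^2$ that does not depend on $n$. Suppose that its posterior adapts to some $\beta_0>0$.*

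*(a) If it also adapts to arbitrarily large $\beta$, then for every $\alpha\in(0,1)$,*
$$\limsup_{n\to\infty}\delta_n(\alpha)\ge\tfrac12 .$$

*(b) If it also adapts to one $\beta>3\beta_0+3/2$, then there are arbitrarily large $n$ for which $\delta_n(\alpha)>1-(1-\alpha)^2$ at some $\alpha$.*

*If the coordinates are independent under $\pi$, then both conclusions hold with $\delta_n^\circ$ in place of $\delta_n$. In all cases, (2) is needed for $\beta$ only at the point $\theta_0=0$.*

In part (a), raising the credibility level does not help. The theorem applies to sieve priors, block priors, Gaussian priors with random smoothness and heavy-tailed series priors, in the fixed adaptive versions of Arbel et al. (2013), Gao and Zhou (2016), Knapik et al. (2016) and Agapiou and Castillo (2024).

The proof has two parts. The first converts overlap into an analytic property. For a probability measure $\nu$ on $\ell^2$, write $\Lambda(t)=\log\int e^{\langle t,\theta\rangle}d\nu$, and let $\nu^t\propto e^{\langle t,\theta\rangle}\nu$ be its tilt by $t\in\ell^2$. Call $\nu$ *$(n,\kappa,C)$-smooth* if $\Lambda$ is finite, every $\nu^t$ has a weak mean $m^t\in\ell^2$, and
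$$\Lambda(t+s)-\Lambda(t)-\langle s,m^t\rangle\le\frac{\kappa\|s\|^2}{2n}+C\qquad\text{for all }s,t\in\ell^2. \tag{4}$$
Let $\pi_n\propto e^{-n\|\theta\|^2/2}\pi$. The posterior at any $y\in\ell^2$ is the tilt of $\pi_n$ by $ny$.

**Lemma 4.2.** *(i) If $\delta_n(\alpha)\le p<1/2$ for one $\alpha$, then $\pi_n$ is $(n,\kappa,C)$-smooth, with $\kappa$ and $C$ depending only on $\alpha$ and $p$.*

*(ii) If $\delta_n(\alpha)\le2\alpha$ for all $\alpha$, then $\pi_n$ is $(n,\kappa,C)$-smooth for every $\kappa>2$, with $C$ depending only on $\kappa$.*

By Theorem 3.2(a), smoothness at each sample size separately is no obstacle to adaptation. The second part uses the fact that one prior links different sample sizes.

**Proposition 4.3.** *Let $\pi$ be fixed, and suppose that for some $\kappa,C>0$ the measure $\pi_n$ is $(n,\kappa,C)$-smooth for all large $n$. If the posterior adapts to $\beta_0$, and (2) holds for $\beta$ at $\theta_0=0$, then*
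$$\beta\le(\kappa+1)(2\beta_0+1)/2 .$$

The idea is to follow one high-frequency coordinate while pure noise accumulates. Since rough signals can be learned, the posterior of this coordinate initially has a large exponential moment. Smoothness prevents that moment from decaying quickly. Meanwhile, fast contraction at zero confines most of the posterior to a much smaller scale, so the moment must come from a remote tail. If we continue sampling from the posterior predictive distribution, smoothness implies both that such a tail persists and that it eventually disappears.

## 5 Discussion

### 5.1 Adaptive uncertainty quantification

Existing limits on adaptive uncertainty quantification concern coverage (Li, 1989; Robins and van der Vaart, 2006; Szabó et al., 2015). They follow from testing lower bounds at a single sample size and apply to all procedures. Hoffmann, Rousseau and Schmidt-Hieber (2015) gave limits on how much mass an adaptive posterior can put near the truth. Theorem 4.1 is of a different kind, since it is specific to Bayesian updating and disappears when the prior may depend on $n$.

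The priors in Theorem 3.2 draw on hierarchical Stein shrinkage (Strawderman, 1971), penalized blockwise Stein estimation (Cavalier and Tsybakov, 2001) and the block priors of Gao and Zhou (2016). What is new is that such priors can be chosen to satisfy the overlap criterion.

### 5.2 Reproducible Bayesian inference

Yang and Zhu (2018) and Huggins and Miller (2023) studied the instability of posterior model probabilities, which Section 2.3 illustrates. Huggins and Miller (2024) introduced (1), and showed that it holds on average over the prior in a correct Bayesian model. Theorem 3.1 holds at every true mean.

Other work obtains stability or calibration by changing the inference procedure. See Soloff, Barber and Willett (2024) and Wang, Fong and Frazier (2026) for resampling methods, and Jewson (2026) for a review. Our results identify a setting in which some departure from updating a single prior is necessary. They also show that letting the prior depend on $n$ is enough there.

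### 5.3 Origins of the techniques

The posterior process in Proposition 4.3 is the stochastic localization process of Eldan (2013). The principle that a stable response forces convexity has a geometric counterpart in the theory of Chebyshev sets (Asplund, 1969). Bounding the gradient of a probability on the probit scale follows Bakry and Ledoux (1996). Yu (2017) studied log-concavity of normal mixtures. Our Lemma A.1 gives the curvature constant needed here, using the crossing argument of Karlin and Novikoff (1963).

### 5.4 Limitations

We do not determine whether a fixed reproducible prior can adapt to both $\beta_0$ and $\beta$ when $2\beta_0+1<\beta\le3\beta_0+3/2$. For priors with dependent coordinates, the proof of Theorem 4.1 uses rank-one noise, and we do not know whether correctly specified noise suffices. The theorem is a worst-case statement: the offending mean may depend on $n$ and need not lie in $\Theta_{\beta_0}$. Finally, the positive results assume Gaussian noise of known maximal size, and they guarantee agreement between replicates, not coverage.

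## Appendix: Proofs

We write $\nu(f)=\int f\,d\nu$, and $\Phi$ and $\phi$ for the standard normal distribution function and density. A law on $\mathbb R$ is $\mathrm{SLC}(\s^2)$, for a variance parameter $\sigma^2$, if its density multiplied by $e^{t^2/(2\sigma^2)}$ is log-concave. We use three standard results.

- **Convolution** (Saumard and Wellner, 2014). A sum of independent $\mathrm{SLC}(\sigma_j^2)$ variables is $\mathrm{SLC}(\sum_j\sigma_j^2)$.
- **Contraction** (Caffarelli, 2000). An $\mathrm{SLC}(\sigma^2)$ law is the image of $\mathcal N(0,1)$ under a nondecreasing $\sigma$-Lipschitz map.
- **Isoperimetry** (Borell, 1975). If $Z$ is a standard Gaussian sequence, $E$ is measurable and $\mathbb B$ is the unit ball of $\ell^2$, then $\mathbb P(Z\in E+x\mathbb B)\ge\Phi\{\Phi^{-1}(\mathbb P(Z\in E))+x\}$ for $x\ge0$.

### A.1 Proof of Theorem 3.1

Multiply $\theta$ and $y$ by $\sqrt n$, so that the assumed noise variance is one. Within a block, put $v=n\tau^2$.

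**Lemma A.1.** *For a unit vector $u$ supported on one block, the posterior law of $\langle u,\theta\rangle$ is $\mathrm{SLC}(2)$.*

*Proof.* Let $d$ be the block size, let $y_\perp$ be the part of the block's data orthogonal to $u$, and put $x=\log(1+v)$. The marginal density is proportional to $e^{-(t-\langle u,y\rangle)^2/2}g(t)$, where
$$g(t)=\int_0^\infty v^{-1/2}e^{-t^2/(2v)}\ell(x)\,dx .$$
Here $\ell$ is the prior density of $x$ multiplied by $\exp\{-(d-1)x/2-\|y_\perp\|^2e^{-x}/2\}$, so it is log-concave. The function $g$ is even, continuous and decreasing on $(0,\infty)$. It therefore suffices to show that $(\log g)''(t)\le1/2$ for $t>0$.

Put $\lambda=1/v$. Under the density $p$ proportional to the integrand,
$$(\log g)'=-t\,\mathbb E\lambda,\qquad(\log g)''=t^2\operatorname{Var}\lambda-\mathbb E\lambda .$$
Let $g_\nu$ and $p_\nu$ correspond to $\ell(x)=e^{-(\nu-1)x/2}$, for $\nu>0$. We have
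$$(1+v)^{-(\nu+1)/2}\propto\int_0^\infty s^\nu e^{-s^2(1+v)/2}ds,\qquad \int_0^\infty v^{-1/2}e^{-t^2/(2v)-s^2v/2}dv=\sqrt{2\pi}\,\frac{e^{-ts}}{s}.$$
Hence
$$g_\nu(t)\propto\int_0^\infty s^{\nu-1}e^{-ts-s^2/2}\,ds .$$

Let $M(t)$ and $V(t)$ be the mean and variance of $s$ under this last integrand. Then $(\log g_\nu)'=-M$ and $(\log g_\nu)''=V$. Integration by parts gives $V=\nu-tM-M^2$, so $V'=-M+(t+2M)V$. If $V$ exceeded $1/2$ at some $t>0$, it would increase from then on. Since $V\to0$ as $t\to\infty$, we conclude that $V\le1/2$.

Fix $t>0$. As $\nu$ varies, $M(t)$ takes every positive value, so we can choose $\nu$ such that $\lambda$ has the same mean under $p$ and $p_\nu$. The ratio $p/p_\nu$ is log-concave in $x$, so it exceeds one on an interval $(\lambda_1,\lambda_2)$ of values of $\lambda$. If $\lambda_2<\infty$, then
$$\int(\lambda-\lambda_1)(\lambda-\lambda_2)(p-p_\nu)\,dx\le0,$$
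which gives $\operatorname{Var}_p\lambda\le\operatorname{Var}_{p_\nu}\lambda$. If $\lambda_2=\infty$, then $(\lambda-\lambda_1)(p-p_\nu)$ is nonnegative and has integral zero, so $p=p_\nu$. The same conclusion holds if the interval is empty. Thus $(\log g)''(t)\le V(t)\le1/2$. ∎

**Sensitivity of posterior probabilities.** By Lemma A.1 and convolution, $T=\langle u,\theta\rangle$ is $\mathrm{SLC}(2)$ under the posterior for every finitely supported unit vector $u$. By contraction, $T$ has the law of $\psi(W)$, where $W\sim\mathcal N(0,1)$ and $\psi$ is nondecreasing and $\sqrt2$-Lipschitz.

Let $F(y)=\Pi_n(S\mid y)$ for a measurable set $S$, and put $c=\Phi^{-1}(F(y))$. Then
$$\partial_uF=\operatorname{Cov}(1_S,T)\le\operatorname{Cov}\big(1_{\{W>-c\}},\psi(W)\big)\le\sqrt2\operatorname{Cov}\big(1_{\{W>-c\}},W\big)=\sqrt2\,\phi(c).$$
The first inequality holds because an upper tail maximizes the covariance among events of given probability. The second holds because $\sqrt2w-\psi(w)$ is nondecreasing. Integrating gives
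$$F(y+t)\le\Phi\{\Phi^{-1}(F(y))+\sqrt2\,\|t\|\} \tag{5}$$
for finitely supported $t$.

Each block has posterior covariance at most $2I$ for all data. The Hellinger affinity between the posteriors at $y$ and $y+t$ is therefore at least $e^{-\|t\|^2/4}$. So $F$ is continuous under $\ell^2$ shifts, and (5) extends to all $t\in\ell^2$.

**Overlap.** Write $A_y=[L_y,U_y]$ and $z=\Phi^{-1}(1-\alpha/2)$. For $S=\{\varphi\le s\}$, we have
$$\{U_y\le s\}=\{F(y)\ge1-\alpha/2\},\qquad\{L_y>s\}=\{F(y)<\alpha/2\}.$$
By (5) and $\|H\|_{\rm op}\le1$, the corresponding sets of noise sequences are at $\ell^2$ distance at least $\sqrt2z$. With $J(s)=\mathbb P(U_y\le s)$, isoperimetry gives
$$\mathbb P(L_y>s)\le\Phi\{-\sqrt2z-\Phi^{-1}(J(s))\}.$$
The variable $J(U_y)$ is stochastically at least uniform. Hence
$$\mathbb P(U_y<L_{\tilde y})\le\mathbb E\,\Phi(-\sqrt2z-W)=\Phi(-z)=\alpha/2 .$$
The opposite ordering has the same probability. ∎

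### A.2 Proof of Theorem 3.2

Use the same rescaling, and consider one block with data $y=\mu+Z\in\mathbb R^d$. The variable $v$ is exponential with rate $\rho=\lambda_j/n$. Put $w=v/(1+v)$ and $q=\|y\|^2$, and write $[\,\cdot\,]$ for posterior expectation. Since $\theta\mid v,y\sim\mathcal N(wy,wI)$, the block risk is
$$\mathcal R=\mathbb E\big[\|wy-\mu\|^2+dw\big].$$

The posterior density $p(v)$ satisfies
$$p'/p=-d(1-w)/2+q(1-w)^2/2-\rho .$$
From $\int p'\le0$ and $\int vp'=-1$ we obtain
$$q[(1-w)^2]\le d+2\rho,\qquad q[w^2]+2\rho[v]=2+(q-d)[w]. \tag{6}$$
Since $wy-\mu=Z-(1-w)y$, the first relation gives
$$\mathcal R\le5d+4\rho . \tag{7}$$

For a second bound, put $X=(q-d)_+$ and $Y=(d+X)[w]$, so that $\mathcal R\le2\|\mu\|^2+3\,\mathbb EY$. The identity in (6) has three consequences.

- If $q<d$, then $d[w]^2\le2$.
- If $q\ge d$, then $q[w]^2\le2+X[w]$, so $q[w]\le X+\sqrt{2q}$.
- If $X\le\rho$, then $[w]\le2/\rho$, because $v\ge w$.

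The first two give $Y\lesssim X+\sqrt d$. When $\rho\ge\sqrt d$, the third then gives
$$Y\lesssim(d+X)/\rho+X1_{\{X>\rho\}}.$$

Write $q-d=\|\mu\|^2+\xi$, where $\mathbb E\xi^2=2d+4\|\mu\|^2$. Then $\mathbb EX\lesssim\|\mu\|^2+\sqrt d$, and $X1_{\{X>\rho\}}\le2\|\mu\|^2+4\xi^2/\rho$. For every $\rho$ it follows that
$$\mathcal R\lesssim\|\mu\|^2+\min(\sqrt d,\ d/\rho). \tag{8}$$

Let $k_*=n^{1/(2\beta+1)}$. In both cases of the theorem, $\rho_j\le d_j$ whenever $d_j\le k_*$. By (7), these blocks contribute $O(k_*)$.

For the other blocks use (8). Their signal terms sum to at most $nk_*^{-2\beta}=k_*$. In case (a) the remaining terms sum to at most
$$\sum_j\min(1,n/d_j)\lesssim1+\log n .$$
In case (b) they sum to at most
$$\sum_j\min\big(d_j^{1/2},\,nd_j^{-2\beta_0-1}\big)\lesssim n^{1/(4\beta_0+3)}\le k_* .$$
Dividing the total by $n$ proves the claim. ∎

### A.3 Proof of Lemma 4.2

Fix $\mu\in\ell^2$ and a unit vector $u$. Consider the data $y=\mu+n^{-1/2}\xi u$ with $\xi\sim\mathcal N(0,1)$, whose law belongs to $\mathcal P_n$. Let $\nu_x$ be the posterior when $\xi=x$. Put $T=\sqrt n\langle u,\theta\rangle$ and $f(x)=\log\nu_0(e^{xT})$. The function $f$ is finite and convex, and $\nu_x=e^{xT-f(x)}\nu_0$.

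For $L>0$, define
$$S_L=\frac{f(L)+f(-L)}2-f(0),\qquad c=\frac{f(L)-f(-L)}{2L}.$$
Markov's inequality gives $\nu_{-L}(T\ge c)\le e^{-S_L}$ and $\nu_L(T\le c)\le e^{-S_L}$. The law of $T$ under $\nu_x$ is stochastically increasing in $x$. If $e^{-S_L}<\alpha/2$, the credible intervals are therefore disjoint whenever one replicate has $\xi\le-L$ and the other has $\xi\ge L$. Thus
$$\alpha>2e^{-S_L}\quad\Longrightarrow\quad\delta_n(\alpha)\ge2\Phi(-L)^2. \tag{9}$$

In case (i), choose $L$ with $2\Phi(-L)^2>p$. Then (9) forces $S_L\le S:=\log(2/\alpha)$.

In case (ii), let $\alpha\downarrow2e^{-S_L}$ in (9). This gives $S_L\le S:=\log2-2\log\Phi(-L)$, a bound that is trivial if $2e^{-S_L}\ge1$. Here $2S/L^2\to2$ as $L\to\infty$.

In either case the bound is uniform in $\mu$ and $u$, so every second difference of $f$ with step $L$ is at most $2S$. Summing, and using $f(0)-f(-L)\le Lf'(0)$, we get
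$$f(jL)-f(0)-jLf'(0)\le j(j+1)S,\qquad j=0,1,2,\dots$$
The function $f(x)-f(0)-xf'(0)$ is nondecreasing for $x\ge0$, so it is at most $S(x/L+1)(x/L+2)$. For any $\kappa>2S/L^2$, this is at most $\kappa x^2/2+C$ with $C$ depending only on $S$, $L$ and $\kappa$. That is (4) with $t=n\mu$ and $s=x\sqrt n\,u$. ∎

### A.4 Proof of Proposition 4.3

**Lemma A.2.** *Let $\nu$ be $(n,\kappa,C)$-smooth with mean $m$, and put $C_0=\kappa/2+C+\log2$.*

*(i) For all $t\in\ell^2$,*
$$n\|m^t-m\|^2\le2\kappa\{\Lambda(t)-\langle t,m\rangle+C\}\le\kappa^2\|t\|^2/n+4\kappa C .$$

*(ii) If $\|u\|=1$ and $\nu(\langle u,\theta\rangle\le x)\ge1/2$, then $\langle u,m\rangle\le x+C_0/\sqrt n$.*

*(iii) Total variation limits of $(n,\kappa,C)$-smooth measures are $(n,\kappa,C)$-smooth.*

*Proof.* For (i), Jensen's inequality and (4) give
$$\langle t-s,m\rangle\le\Lambda(t-s)\le\Lambda(t)-\langle s,m^t\rangle+\kappa\|s\|^2/(2n)+C .$$
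Take $s=n(m^t-m)/\kappa$, and then apply (4) at the origin.

For (ii), apply (4) at the origin with $s=-\sqrt n\,u$. This gives $\frac12e^{\sqrt n(\langle u,m\rangle-x)}\le e^{\kappa/2+C}$.

For (iii), the means along a convergent sequence are bounded by (ii). By (4), each exponential moment is then bounded along the sequence, and by (i) so is each tilted mean. Uniform integrability lets us pass to the limit in (4). ∎

**Step 1: choice of scales.** Suppose that $\beta>(\kappa+1)(2\beta_0+1)/2$. Put
$$a=\frac1{2\beta_0+1},\qquad r=\frac a{\kappa+1}.$$
The supposition says that $1/(2\beta+1)<r/(1+r)$. Choose $b$ strictly between these two numbers, and set
$$\gamma=r-b(1+r)>0,\qquad\varepsilon_n=n^{(b-1)/2}.$$
By hypothesis, $\mathbb E_0\Pi_n(\|\theta\|>\varepsilon_n)\to0$.

Choose $\eta>0$ with $2\eta+\eta/\beta_0<\gamma/2$. For $N\to\infty$, define
$$R=3N^{(a-1)/2+\eta},\qquad K=\lfloor R^{-1/\beta_0}\rfloor,\qquad s_1=2NR,\qquad s_2=s_1N^{\gamma/8},$$
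$$N_2=N^{1+r},\qquad N_3=s_2^2 .$$
Then $N<N_2<N_3$ and $\log N_3=O(\log N)$. Since $K\asymp N^{a-\eta/\beta_0}$ and $\varepsilon_{N_2}^2=N^{-1-\gamma}$,
$$s_1^2/K\lesssim N^{1+\gamma/2},\qquad s_2^2\,\varepsilon_{N_2}^2/K\to0 . \tag{10}$$

Let $k$ be uniform on $\{1,\dots,K\}$ and independent of the data, and let $e_k$ be the $k$th basis vector. All probabilities and expectations below include the choice of $k$.

**Step 2: the posterior process.** Under $\theta_0=0$, realize the data at all sample sizes by $ny=B_n$, where $B$ is a sequence of independent Brownian motions. Write $\Pi_n$ for the posterior and $m_n$ for its mean.

Truncating $B_n$ to its first $J$ coordinates gives a tilt of $\pi_n$. As $J\to\infty$, the corresponding likelihoods converge to the full likelihood in $L^1(\mathbb P_0\otimes\pi)$. Along a subsequence, the posteriors therefore converge almost surely in total variation. By Lemma A.2(iii), $\Pi_n$ is almost surely $(n,\kappa,C)$-smooth for each large $n$.

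By Lemma A.2(ii), $\|m_n\|\le\varepsilon_n+C_0/\sqrt n$ with probability at least $1/2$ for large $n$. Shifting $B_n$ by $t\in\ell^2$ tilts the posterior by $t$. By Lemma A.2(i), this moves its mean by at most $\kappa\|t\|/n+2\sqrt{\kappa C/n}$. Isoperimetry and $\varepsilon_n\ge n^{-1/2}$ now give
$$\mathbb E_0\|m_n\|^2\lesssim\varepsilon_n^2 . \tag{11}$$

For $s>0$, define
$$G_n(s)=\log\Pi_n(\cosh s\theta_k)\ge0 .$$
This function is convex and nondecreasing in $s$, and it vanishes at $s=0$. Let $D_n(s)$ be the mean of the measure proportional to $\cosh(s\theta_k)\Pi_n$, minus $m_n$. That measure is a mixture of the tilts by $\pm se_k$, so Lemma A.2(i) gives
$$n\|D_n(s)\|^2\le2\kappa\{G_n(s)+\log2+s|m_{n,k}|+C\}. \tag{12}$$
Jensen's inequality also gives
$$s|m_{n,k}|\le G_n(s)+\log2 . \tag{13}$$

For $f=1$ or $f=\cosh s\theta_k$, let
$$M_n(f)=\int f\,e^{\langle\theta,B_n\rangle-n\|\theta\|^2/2}\,d\pi .$$
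For $n\ge N$, the ratio $M_n(f)/M_N(f)$ is a mixture of exponential martingales. Computing its covariation with each coordinate of $B$ shows that $dM_n(f)=\langle M_n(f\theta),dB_n\rangle$. Applying Itô's formula to $\log M_n(f)-\log M_n(1)$ yields
$$dG_n=\langle D_n,dB_n\rangle-\big\{\langle D_n,m_n\rangle+\tfrac12\|D_n\|^2\big\}\,dn . \tag{14}$$

**Step 3: the exponential moment is large at time $N$.** The signal $Re_k$ belongs to $\Theta_{\beta_0}$. Its posterior at time $N$ is distributed as the tilt of $\Pi_N$ by $NRe_k$. By adaptation to $\beta_0$, with probability tending to one this tilt gives mass at least $1/2$ to $\{\theta_k\ge2R/3\}$.

Also with probability tending to one, $\Pi_N(\theta_k\ge-\varepsilon_N)\ge1/2$. On these two events,
$$\Pi_N(e^{2NR\theta_k})\ge\tfrac12e^{2NR^2/3}\,\Pi_N(e^{NR\theta_k})\ge\tfrac14e^{2NR^2/3-NR\varepsilon_N}.$$
Since $\varepsilon_N=o(R)$ and $NR^2\ge9N^a$, we conclude that
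$$\mathbb P_0\{G_N(s_1)\ge N^a\}\to1. \tag{15}$$

**Step 4: it is still large at time $N_2$.** Take $s=s_1$, and put
$$g=N^{r-\gamma/4},\qquad \zeta_n=\big(s_1|m_{n,k}|+n\|m_n\|^2\big)/g .$$
For $N\le n\le N_2$, (10) and (11) give
$$n\,\mathbb E_0\|m_n\|^2\lesssim N^{r-\gamma},\qquad s_1\mathbb E_0|m_{n,k}|\lesssim s_1\varepsilon_N/\sqrt K\lesssim N^{\gamma/4+b/2}.$$
Since $r\ge\gamma+b$, it follows that $\mathbb E_0\zeta_n\lesssim N^{-\gamma/2}$ uniformly on this interval.

For large $N$, (12) gives $n\|D_n\|^2\le2\kappa(G_n+g)(1+\zeta_n)$. By (14), the drift of $\log(G_n+g)$ is
$$-\frac{\langle D_n,m_n\rangle}{G_n+g}-\frac{\|D_n\|^2}{2(G_n+g)}-\frac{\|D_n\|^2}{2(G_n+g)^2}\ \ge\ -\frac{\sqrt{2\kappa\zeta_n(1+\zeta_n)}+\kappa(1+\zeta_n)(1+1/g)}{n}.$$
Its quadratic variation grows at rate at most $2\kappa(1+\zeta_n)/(ng)$. Integrating over $[N,N_2]$ gives
$$\log\{G_{N_2}(s_1)+g\}\ge\log\{G_N(s_1)+g\}-\kappa r\log N-o_P(1).$$
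We have $a-\kappa r=r$ and $g=o(N^r)$. So (15) implies
$$G_{N_2}(s_1)\to\infty\quad\text{in probability.} \tag{16}$$

**Step 5: continuation under the posterior predictive.** Let $\mathbb Q$ agree with $\mathbb P_0$ up to time $N_2$. After that time, it draws a signal from $\Pi_{N_2}$ and uses it as the drift of $B$. On bounded time intervals, $\mathbb Q$ is absolutely continuous with respect to $\mathbb P_0$, so smoothness, (12) and (13) remain valid.

By Girsanov's theorem, $dW_n=dB_n-m_n\,dn$ defines Brownian motions under $\mathbb Q$ for $n\ge N_2$. Equation (14) becomes
$$dG_n=\langle D_n,dW_n\rangle-\tfrac12\|D_n\|^2\,dn . \tag{17}$$
Under $\mathbb Q$, the measure $\Pi_n$ is the conditional law of the drawn signal. Hence
$$V_n=\Pi_n\{\min(1,s_2^2\theta_k^2)\}$$
is a martingale. By (10), its constant mean satisfies
$$\bar v:=\mathbb E_{\mathbb Q}V_n\le\mathbb E_0\Pi_{N_2}(\|\theta\|>\varepsilon_{N_2})+s_2^2\varepsilon_{N_2}^2/K\to0 .$$

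Put $C_1=2+C_0+\kappa/2+C$. Fix a nondecreasing $C^2$ function $\chi$ that equals zero on $(-\infty,C_1]$ and one on $[C_1+1,\infty)$. Define
$$\Psi_n=\mathbb E_{\mathbb Q}\int_{s_1}^{s_2}\chi(G_n(s))\,\frac{ds}s .$$
By (16) and monotonicity in $s$,
$$\Psi_{N_2}=(\gamma/8+o(1))\log N . \tag{18}$$

At time $N_3=s_2^2$, suppose that $V_{N_3}\le1/2$. Then $\Pi_{N_3}(|\theta_k|\le1/s_2)\ge1/2$, and Lemma A.2(ii) gives $s_2|m_{N_3,k}|\le1+C_0$. By (4), $G_{N_3}(s)\le C_1$ for all $s\le s_2$. The complementary event has probability at most $2\bar v$, so
$$\Psi_{N_3}=o(\log N). \tag{19}$$

**Step 6: $\Psi_n$ cannot change this much.** Let $w_n$ be the $ds/s$ measure of the set
$$\{s\le s_2:\ C_1\le G_n(s)\le C_1+1\}.$$
Convexity gives $G_n(2s)\ge2G_n(s)$, so $w_n\le1$. We claim that also $w_n\le3/L$, where $L=\log(1/V_n)$. Only the case $0<V_n<1$ needs proof.

Suppose that $s\le s_2$ and $G_n(s)\ge C_1$. For $|x|\le L$, we have $\cosh x-1\le e^L\min(1,x^2)$. The region $|s\theta_k|\le L$ therefore contributes at most $1+e^LV_n=2$ to $e^{G_n(s)}$. Its complement contributes at least $e^{C_1}-2\ge e^{C_1}/2$.

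On that complement, replacing $s$ by $(1+3/L)s$ multiplies $\cosh s\theta_k$ by at least $e^3/2$. Hence
$$G_n\big((1+3/L)s\big)\ge C_1+3-\log4>C_1+1 ,$$
which proves the claim. Splitting on the event $\{V_n\le\sqrt{\bar v}\}$ gives, uniformly over $n\in[N_2,N_3]$,
$$\mathbb E_{\mathbb Q}w_n\le\sqrt{\bar v}+6/\log(1/\bar v)\to0 .$$

The derivatives of $\chi$ vanish outside $[C_1,C_1+1]$. When $G_n(s)$ lies in that interval, (12) and (13) give $\|D_n(s)\|^2\lesssim1/n$. Applying Itô's formula to (17), and then Fubini's theorem, we obtain
$$|\Psi_{N_3}-\Psi_{N_2}|\lesssim\int_{N_2}^{N_3}\mathbb E_{\mathbb Q}w_n\,\frac{dn}n=o(\log N).$$
This contradicts (18) and (19). ∎

### A.5 Proof of Theorem 4.1

If (a) fails, there are $\alpha$ and $p<1/2$ such that $\delta_n(\alpha)\le p$ for all large $n$. Lemma 4.2(i) and Proposition 4.3 then give a finite upper bound on $\beta$, contrary to hypothesis.

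If (b) fails, then $\delta_n(\alpha)\le2\alpha$ for all $\alpha$ and all large $n$. Lemma 4.2(ii) and Proposition 4.3 give $\beta\le(\kappa+1)(2\beta_0+1)/2$ for every $\kappa>2$. Hence $\beta\le3\beta_0+3/2$, again contrary to hypothesis.

Finally, suppose that $\pi$ is a product measure and that the corresponding bound is assumed only for $\delta_n^\circ$. The posterior of $\theta_k$ depends only on $y_k$, so the proof of Lemma 4.2 applies to each coordinate under $H=I$. Every one-dimensional factor of $\pi_n$ is thus $(n,\kappa,C)$-smooth, with $\kappa$ and $C$ as in that lemma.

Apply (4) with $s=\pm\sqrt n$, and use $x^2\le2\cosh x$. This shows that every tilt of each factor has variance at most $\kappa_1/n$, where $\kappa_1=2e^{\kappa/2+C}$. By independence, $\pi_n$ is $(n,\kappa_1,C)$-smooth.

In the proof of Proposition 4.3, the value of the smoothness constant affects the exponents only through (12). For a product posterior, $D_n(s)$ is parallel to $e_k$, so (12) holds with the one-dimensional constant $\kappa$. Using $\kappa_1$ in the other estimates gives the same bound on $\beta$, and both conclusions follow. ∎
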